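\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\operatorname{H}}
\newcommand{\Ent}{\operatorname{S}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cZ}{\mathcal Z}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[The entropy of a block of spins in the SK model]{The entropy of a block of spins in the Sherrington--Kirkpatrick model at every temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 82B44, Secondary: 60K35, 82B27, 94A17}
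\keywords{Spin glasses, propagation of chaos, relative entropy, Parisi measure, marginal stability.}

\begin{document}

\begin{abstract}
We compute, up to an error $o(N)$, the relative entropy of a block of $k\sim\alpha N$ spins with respect to the symmetric product measure in the Sherrington--Kirkpatrick (SK) model. The result holds at all temperatures and external fields, and for every finite mixture of even $p$-spin models. The limit is a one-dimensional variational problem built from the Parisi measure.

We also compute the relative entropy with respect to the closest mixture of subexponentially many product measures. For the SK model at zero field it is $NT(\alpha)+o(N)$, where, as $\alpha\downarrow0$,
\[
T(\alpha)\sim\frac{\beta^2}{4(1-\beta^2)}\,\alpha^2\quad(\beta<1),\qquad T(\alpha)\sim\frac13\,\alpha^{3/2}\quad(\beta=1).
\]
The exponent $3/2$ persists at every $\beta>1$ for which the largest point in the support of the Parisi measure is not isolated.

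These results follow from a formula for the conditional entropy of a Gibbs sample given independent noisy observations of its spins. The formula holds for the unperturbed Hamiltonian.
\end{abstract}

\maketitle

\section{Introduction and main results}

A mean-field system is called chaotic if a small block of its particles is nearly independent \cite{Szn}. When several phases coexist, one asks instead that the law of the block be close to a mixture of product measures. Ben Arous and Zeitouni \cite{BAZ} allowed the size $k$ of the block to grow with the size $N$ of the system, and measured the error in relative entropy. Lacker \cite{Lac} found the optimal order $k^2/N^2$ for a class of continuous models at high temperature.

For the Curie--Weiss model, Jalowy, L\"owe and Terveer \cite{JLT} recently identified the leading term of this relative entropy, up to and including the critical temperature. It is half the sum of the squared pair correlations in the block. Larger blocks are studied in \cite{GLS,Wilms}, and L\"owe \cite{Low} treats the Hopfield model at high temperature.

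It is natural to ask what becomes of this theory in a spin glass. There the phases are random and hierarchically organized, and no finite-dimensional mixing variable is available. Marginals of fixed size are understood at high temperature \cite{TalBook}, and at low temperature after a perturbation of the Hamiltonian \cite{PanSpin}. In this paper we determine the relative entropy of every block that contains a positive fraction of the spins, in the entire phase diagram.

\subsection{The model}
Let $\xi$ be a nonzero even polynomial with nonnegative coefficients and $\xi(0)=0$, and let $h\in\R$. On $\Sigma_N=\{-1,+1\}^N$ let $U_N$ be a centered Gaussian process with
\[
\E[U_N(\sigma)U_N(\tau)]=N\xi(R(\sigma,\tau)),\qquad R(\sigma,\tau):=\frac1N\sum_{i=1}^N\sigma_i\tau_i.
\]
The Gibbs measure is
\[
\mu_N(\sigma):=\frac{e^{V_N(\sigma)}}{Z_N},\qquad V_N(\sigma):=U_N(\sigma)+h\sum_{i=1}^N\sigma_i.
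\]
The SK model at inverse temperature $\beta>0$ is the case $\xi(t)=\beta^2t^2/2$. We write $\bar\mu_N^{(k)}$ for the law of $\sigma_{[k]}=(\sigma_1,\dots,\sigma_k)$ under $\mu_N$, and $\nu_0$ for the uniform measure on $\{-1,+1\}$. Relative entropy is denoted by $\KL$ and Shannon entropy by $\Ent$. Entropies of spins are computed for fixed disorder $U_N$, so they are random variables.

For a probability measure $\zeta$ on $[0,1]$, let $\Phi_\zeta$ solve the Parisi equation
\begin{equation}\label{eq:PDE}
\partial_t\Phi_\zeta=-\frac{\xi''(t)}2\Big(\partial_x^2\Phi_\zeta+\zeta([0,t])(\partial_x\Phi_\zeta)^2\Big),\qquad \Phi_\zeta(1,x)=\log2\cosh x,
\end{equation}
and put
\[
\cP(\xi,\zeta):=\Phi_\zeta(0,h)-\frac12\int_0^1t\xi''(t)\zeta([0,t])\,dt.
\]
This functional has a unique minimizer, the Parisi measure. From now on $\zeta$ is this minimizer, $\Phi=\Phi_\zeta$, and $q_*$ is the largest point of the support of $\zeta$. With a Brownian motion $B$, let
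\begin{equation}\label{eq:SDE}
dX_t=\xi''(t)\zeta([0,t])\,\partial_x\Phi(t,X_t)\,dt+\sqrt{\xi''(t)}\,dB_t,\qquad X_0=h,
\end{equation}
and set $\Gamma(t):=\E[\partial_x\Phi(t,X_t)^2]$. For $t\ge q_*$ we have
\begin{equation}\label{eq:top}
\Phi(t,x)=\log2\cosh x+\frac12\int_t^1\xi''(s)\,ds,\qquad\text{so that}\qquad\Gamma(t)=\E[\tanh^2X_t].
\end{equation}
The mean entropy of one spin in the field $X_t$ is
\[
\eta(t):=\E[\log2\cosh X_t-X_t\tanh X_t].
\]
Our results are expressed through the function
\begin{equation}\label{eq:T}
T(\alpha):=\max_{q\in[q_*,1]}\frac12\int_{q_*}^q\xi''(t)\big(\alpha+(1-\alpha)\Gamma(t)-t\big)\,dt,\qquad0\le\alpha\le1.
\end{equation}
It is convex and Lipschitz, and $T(0)=0$ by \eqref{eq:opt} below. We write $T'(0)$ for its right derivative at zero.

\subsection{Main results}
Our first theorem compares the block with the symmetric product measure.

\begin{theorem}\label{thm:block}
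For every $\xi$ and $h$ as above, if $k/N\to\alpha\in[0,1]$, then
\[
\frac1N\KL\big(\bar\mu_N^{(k)}\mid\nu_0^{\otimes k}\big)\longrightarrow\alpha\big(\log2-\eta(q_*)\big)+T(\alpha)\qquad\text{in }L^1.
\]
\end{theorem}

The linear term is the cost of the one-spin biases inside a phase. At low temperature the appropriate comparison is with a mixture of product measures, which can absorb these biases. Let
\[
D_{N,k}(\delta):=\inf\Big\{\KL\big(\bar\mu_N^{(k)}\mid\pi\big):\ \pi\text{ is a mixture of at most }e^{\delta N}\text{ product measures}\Big\},
\]
where $\pi$ may depend on the disorder.

\begin{theorem}\label{thm:mixture}
For every $\xi$ and $h$ as above, if $k/N\to\alpha\in(0,1]$, then
\[
\lim_{\delta\downarrow0}\liminf_{N\to\infty}\frac{\E D_{N,k}(\delta)}N
=\lim_{\delta\downarrow0}\limsup_{N\to\infty}\frac{\E D_{N,k}(\delta)}N
=T(\alpha)-\alpha T'(0).
\]
\end{theorem}

For the SK model at zero field we can locate the maximizer in \eqref{eq:T} and read off the speed of propagation of chaos.

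\begin{theorem}\label{thm:SK}
Let $\xi(t)=\beta^2t^2/2$ and $h=0$, and put
\[
\Lambda:=1-\beta^2\,\E[\sech^4X_{q_*}],\qquad\kappa:=\beta^4\,\E[3\sech^6X_{q_*}-2\sech^4X_{q_*}].
\]
Then $\Lambda\ge0$, $\kappa>0$ and $T'(0)=0$. For $0<\alpha\le1$, the maximum in \eqref{eq:T} is attained at the unique solution $q_\alpha\in(q_*,1]$ of $q=\alpha+(1-\alpha)\Gamma(q)$. As $\alpha\downarrow0$,
\begin{equation}\label{eq:rates}
T(\alpha)\sim\frac{\beta^2(1-q_*)^2}{4\Lambda}\,\alpha^2\quad\text{if }\Lambda>0,\qquad
T(\alpha)\sim\frac{\beta^2(1-q_*)^{3/2}}{3\sqrt\kappa}\,\alpha^{3/2}\quad\text{if }\Lambda=0.
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] If $\beta<1$, then $q_*=0$ and $T(\alpha)\sim\frac{\beta^2}{4(1-\beta^2)}\alpha^2$.
\item[(b)] If $\beta=1$, then $q_*=0$ and $T(\alpha)\sim\frac13\alpha^{3/2}$.
\item[(c)] If $\beta>1$ and $q_*$ is not isolated in the support of $\zeta$, then $\Lambda=0$.
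\end{enumerate}
\end{theorem}

The hypothesis of (c) holds whenever the support of $\zeta$ is an interval $[0,q_*]$ with $q_*>0$. This was shown by Zhou \cite{Zhou} for $\beta$ slightly above one, and a recent preprint of Lopatto \cite{Lop} establishes it for all $\beta>1$. Our proofs use neither paper.

In case (a) the mean squared pair correlation is asymptotic to $\beta^2/((1-\beta^2)N)$, see \cite{TalBook}. The coefficient of $\alpha^2$ is therefore the one that the pair rule of \cite{JLT} predicts. A sum over pairs is quadratic in $k$, so that rule cannot produce the exponent $3/2$. By (c), the critical exponent also governs the spin glass phase, once the biases inside the phases are removed. At the other end, $T(1)=\beta^2(1-q_*)^2/4$. Thus the distance of the full Gibbs measure from the closest mixture is exactly the Onsager term.

Theorem \ref{thm:block} is a special case of a statement about noisy observations. For each site $i$ fix a deterministic channel $W_i$, that is, two probability measures $W_i(\cdot\mid\pm1)$ on $\R$. Sample $\sigma\sim\mu_N$ and, given $\sigma$, independent variables $Y_i\sim W_i(\cdot\mid\sigma_i)$. For $q\ge q_*$ let $\sigma_\circ$ be a sign with $\E[\sigma_\circ\mid X_q]=\tanh X_q$. Given $(\sigma_\circ,X_q)$, let $Y_i^\circ\sim W_i(\cdot\mid\sigma_\circ)$. Define
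\begin{equation}\label{eq:G}
G_N(q):=\frac1N\sum_{i=1}^N\Ent(\sigma_\circ\mid X_q,Y_i^\circ)-\frac12\int_q^1(1-t)\xi''(t)\,dt.
\end{equation}

\begin{theorem}\label{thm:channel}
For every $\xi$ and $h$ as above,
\[
\lim_{N\to\infty}\ \sup_{W_1,\dots,W_N}\E\Big|\frac1N\Ent(\sigma\mid Y)-\max_{q\in[q_*,1]}G_N(q)\Big|=0.
\]
\end{theorem}

With Gaussian channels this gives the mean square error along stochastic localization at every temperature. In the SK model we continue $X$ beyond time one with drift $\beta^2\tanh X_t$ and diffusion coefficient $\beta$, and we extend $\Gamma$ and $\eta$ accordingly.

\begin{corollary}\label{cor:gauss}
Consider the SK model with $h=0$ and any $\beta>0$. Let $s>0$ and $Y=s\sigma+\sqrt s\,g$, where $g$ is an independent standard Gaussian vector. Then $N^{-1}\E\big|\E[\sigma\mid U_N,Y]\big|^2$ converges to the unique solution $q\in(q_*,1)$ of $q=\Gamma(q+s/\beta^2)$.
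\end{corollary}

All our errors are $o(N)$, and in \eqref{eq:rates} the limit $\alpha\downarrow0$ is taken after $N\to\infty$. We do not obtain sharp rates for $k=o(N)$. Extrapolating $N\alpha^{3/2}=k^{3/2}/\sqrt N$ suggests that chaos breaks down at $k\asymp N^{1/3}$ when $\Lambda=0$, but we do not prove this.

\begin{remark}[Related literature]
If $h=0$ and $\zeta=\delta_0$, the pair $(U_N,\sigma)$ can be compared with a planted model, as is done for stochastic localization in \cite{AMS}. The formula in Theorem \ref{thm:channel} is then the replica symmetric formula for a spiked matrix or tensor with side information; compare \cite{DAM,LM}. We regard this case as essentially known. Direct planting fails once the quenched and annealed free energies differ, and this is the regime in which we believe our results are new.

The closest low-temperature work that we know is that of Dembo and Subag \cite{DS}. They compute the Franz--Parisi potential of spherical models with finitely many steps of replica symmetry breaking, by Gaussian conditioning. Conditioning on a fraction of the spins of an equilibrium sample is called random pinning in physics \cite{CB}. General upper bounds for decompositions into nearly product measures are given in \cite{Eld}, and the role of the Onsager term at $q_*$ is familiar from the TAP approach \cite{CPS}.
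\end{remark}

\subsection{Proof ideas}
Entropy is a derivative of a free energy with respect to an exponent. We use two deformations of $Z_N$ that depend on a small parameter $r>0$. One bounds $-r\Ent(\sigma\mid Y)$ from above and the other bounds $r\Ent(\sigma\mid Y)$ from above. Both are estimated by Guerra's interpolation \cite{Gue}, in the form given in Proposition \ref{prop:core}. At $r=0$ the estimate is asymptotically an equality, by the Parisi formula. Upper bounds alone therefore determine the derivative. The same principle underlies the differentiability of the Parisi formula \cite{TalPM,PanDiff}.

The first deformation is Arimoto's conditional entropy \cite{Ari}; nested partition functions of this kind also appear in \cite{CM}. Its interpolation error has a favorable sign, and Section \ref{sec:lower} obtains $\Ent(\sigma\mid Y)\ge NG_N(q)-o(N)$ for each $q\ge q_*$.

In the second deformation one term has the wrong sign. We remove it by fixing the overlap $q$ between $\sigma$ and a sample from the posterior, an idea that goes back to Franz and Parisi \cite{FP} and was used for planted models by El Alaoui and Krzakala \cite{EK}. This handles $q\ge q_*$. The remaining difficulty, which is absent from planted models, is to exclude smaller overlaps. We show in Section \ref{sec:upper} that if they dominated, the free energy would respond more strongly to a small independent $p$-spin term than the Parisi formula allows. Sections \ref{sec:blocks} and \ref{sec:SK} deduce the remaining results.

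\section{The common core: an interpolation bound}\label{sec:core}

We use the following known facts.
\begin{enumerate}
\item[(F1)] $N^{-1}\E\log Z_N\to\cP(\xi):=\cP(\xi,\zeta)$, see \cite{Gue,TalPF}, and the minimizer $\zeta$ is unique \cite{AC1}. The functional is jointly continuous in the coefficients of $\xi$ and in the measure, with the weak topology. For every probability measure $\tilde\zeta$, the function $\Phi_{\tilde\zeta}(t,\cdot)$ is even and convex, and its first two derivatives are bounded by one. Both $\Phi_{\tilde\zeta}$ and $\partial_x\Phi_{\tilde\zeta}$ depend continuously on $\tilde\zeta$ in the supremum norm \cite{AC1,AC2}.
\item[(F2)] If $p$ is even and the coefficient of $t^p$ in $\xi$ is positive, then $\cP(\xi)$ is differentiable in this coefficient, with derivative $\frac12(1-\int t^p\,d\zeta)$, see \cite{TalPM,PanDiff}.
\item[(F3)] The function $\Gamma$ is continuously differentiable. Every point $q$ of the support of $\zeta$ satisfies $\Gamma(q)=q$ and minimizes $u\mapsto\int_u^1\xi''(t)(\Gamma(t)-t)\,dt$ on $[0,1]$, see \cite{AC2,JT}.
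\end{enumerate}
By (F3) and \eqref{eq:top}, we have $q_*<1$ and
\begin{equation}\label{eq:opt}
\int_{q_*}^q\xi''(t)(\Gamma(t)-t)\,dt\le0,\qquad q_*\le q\le1.
\end{equation}
By continuity and uniqueness, the Parisi measure of $\xi+bt^p$ converges to $\zeta$ as $b\downarrow0$. Integrating (F2) therefore gives, for every even $p\ge2$,
\begin{equation}\label{eq:response}
\cP(\xi+bt^p)-\cP(\xi)=\frac b2\Big(1-\int t^p\,d\zeta\Big)+o(b),\qquad b\downarrow0.
\end{equation}

Since $\xi$ is convex,
\[
\Delta(x,u):=\xi(x)-\xi(u)-\xi'(u)(x-u)\ge0.
\]
Note that $\Delta(1,u)=\int_u^1(1-t)\xi''(t)\,dt$.

We regard a Hamiltonian $V$ as a vector in $\R^{\Sigma_N}$ and write $\partial_\sigma$ for the derivative in $V(\sigma)$. Call a $C^2$ function $\cZ:\R^{\Sigma_N}\to(0,\infty)$ \emph{admissible} if it is nondecreasing in each coordinate, satisfies $\cZ(V+c)=e^c\cZ(V)$ for constants $c$, and has bounded ratios $\partial_\sigma\partial_\tau\cZ/\cZ$. Then $\log\cZ$ is $1$-Lipschitz for the supremum norm. Gaussian concentration gives
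\begin{equation}\label{eq:conc}
\E\exp\big(\lambda(\log\cZ(V_N)-\E\log\cZ(V_N))\big)\le e^{\lambda^2N\xi(1)/2},\qquad\lambda\in\R.
\end{equation}
This applies in particular to $Z_N$.

\begin{proposition}\label{prop:core}
Let $u\in[q_*,1]$ and let $\cZ$ be admissible. Suppose that
\begin{equation}\label{eq:hyp1}
\sum_{\sigma,\tau}\partial_\sigma\partial_\tau\cZ(V)\,\Delta(R(\sigma,\tau),u)\le K\cZ(V)\qquad\text{for all }V.
\end{equation}
Suppose also that there are continuous functions $\psi_i:\R\to[\frac12,2]$ such that
\begin{equation}\label{eq:hyp2}
\cZ(\sigma\mapsto z\cdot\sigma)\le\prod_{i=1}^N2\cosh(z_i)\,\psi_i(z_i)\qquad\text{for all }z\in\R^N.
\end{equation}
Then
\[
\frac1N\E\log\cZ(V_N)\le\cP(\xi)+\frac{K-\Delta(1,u)}2+\frac1N\sum_{i=1}^N\log\E\psi_i(X_u).
\]
\end{proposition}

\begin{proof}
We use Ruelle's probability cascades, as in \cite[Chapters 2 and 3]{PanBook}. Assume $u>0$; for $u=0$ the same argument works with a single weight and no auxiliary fields.

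Choose $0=t_0<\dots<t_n=u$ and $0<m_0<\dots<m_{n-1}<1$. Let $\tilde\zeta$ have distribution function $m_j$ on $[t_j,t_{j+1})$ and $1$ on $[u,1]$. Since $u\ge q_*$, measures of this form approximate $\zeta$ weakly.

Let $(v_\gamma)_{\gamma\in\mathbb N^n}$ be the cascade weights with parameters $(m_j)$. Put $q_{\gamma\gamma'}=t_j$ if the longest common initial segment of $\gamma$ and $\gamma'$ has length $j$, so that $q_{\gamma\gamma}=u$. Let $(z_{\gamma,i})_\gamma$, $i\le N$, be centered Gaussian processes with covariance $\xi'(q_{\gamma\gamma'})$. Let $(z'_\gamma)_\gamma$ be one with covariance $\theta(q_{\gamma\gamma'})$, where $\theta(t)=t\xi'(t)-\xi(t)$. These processes, the weights and $U_N$ are independent. For $0\le s\le1$ define
\[
V_{s,\gamma}(\sigma):=\sqrt s\,\big(U_N(\sigma)+\sqrt Nz'_\gamma\big)+\sum_{i=1}^N\big(h+\sqrt{1-s}\,z_{\gamma,i}\big)\sigma_i,
\]
and let $\varphi(s):=\E\log\sum_\gamma v_\gamma\cZ(V_{s,\gamma})$.

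The derivative in $s$ of the covariance of $V_{s,\gamma}(\sigma)$ and $V_{s,\gamma'}(\tau)$ is $N\Delta(R(\sigma,\tau),q_{\gamma\gamma'})$. Write $M=\sum_\gamma v_\gamma\cZ(V_{s,\gamma})$ and $p(\gamma,\sigma)=v_\gamma\partial_\sigma\cZ(V_{s,\gamma})/M\ge0$. Gaussian integration by parts yields
\begin{align*}
\frac2N\varphi'(s)={}&\E\sum_\gamma\frac{v_\gamma}M\sum_{\sigma,\tau}\partial_\sigma\partial_\tau\cZ(V_{s,\gamma})\,\Delta(R(\sigma,\tau),u)\\
&-\E\sum_{\gamma,\gamma',\sigma,\tau}p(\gamma,\sigma)p(\gamma',\tau)\,\Delta(R(\sigma,\tau),q_{\gamma\gamma'})\ \le\ K.
\end{align*}

We evaluate the endpoints with the cascade formula \cite[Theorem 2.9]{PanBook}. For a function $f$ of at most linear growth, set $f^{(n)}=f$ and
\[
f^{(j)}(x)=\frac1{m_j}\log\E\exp\big(m_jf^{(j+1)}(x+g_j)\big),\qquad g_j\sim\mathcal N\big(0,\xi'(t_{j+1})-\xi'(t_j)\big).
\]
Put $f_\circ=\log2\cosh$ and $f_i=f_\circ+\log\psi_i$. The cascade formula, homogeneity and \eqref{eq:hyp2} give
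\[
\varphi(1)=\E\log\cZ(V_N)+\frac N2\int_0^ut\xi''(t)\tilde\zeta([0,t])\,dt,\qquad\varphi(0)\le\sum_{i=1}^Nf_i^{(0)}(h).
\]

By the Cole--Hopf transformation, $f_\circ^{(j)}=\Phi_{\tilde\zeta}(t_j,\cdot)-\frac12\int_u^1\xi''$. Let $\tilde X$ be the diffusion \eqref{eq:SDE} associated with $\tilde\zeta$. Its transition law from $(t_j,x)$ to time $t_{j+1}$ is the law of $x+g_j$ reweighted by $\exp\big(m_jf_\circ^{(j+1)}(x+g_j)-m_jf_\circ^{(j)}(x)\big)$. Hence $w^{(j)}=f_i^{(j)}-f_\circ^{(j)}$ satisfies
\[
e^{w^{(j)}(x)}=\E\Big[e^{m_jw^{(j+1)}(\tilde X_{t_{j+1}})}\,\Big|\,\tilde X_{t_j}=x\Big]^{1/m_j}\le\E\Big[e^{w^{(j+1)}(\tilde X_{t_{j+1}})}\,\Big|\,\tilde X_{t_j}=x\Big],
\]
by Jensen's inequality. Iterating, $f_i^{(0)}(h)\le f_\circ^{(0)}(h)+\log\E\psi_i(\tilde X_u)$. Moreover,
\[
f_\circ^{(0)}(h)-\frac12\int_0^ut\xi''(t)\tilde\zeta([0,t])\,dt=\cP(\xi,\tilde\zeta)-\frac12\Delta(1,u).
\]
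Together with $\varphi(1)\le\varphi(0)+NK/2$, this proves the claim with $\cP(\xi,\tilde\zeta)$ and $\tilde X$ in place of $\cP(\xi)$ and $X$. Finally let $\tilde\zeta\to\zeta$. By (F1) and Gronwall's inequality, $\tilde X_u\to X_u$ when both are driven by the same Brownian motion.
\end{proof}

\section{The lower bound}\label{sec:lower}

In this section and the next, the channels have finitely many possible outputs until stated otherwise. All estimates are uniform in the channels, and $C$ denotes constants depending only on $\xi$. We write $W(y\mid\sigma)=\prod_iW_i(y_i\mid\sigma_i)$. The law of $(\sigma,Y)$ for fixed disorder is $\mathbf P$, with expectation $\mathbf E$, and $\nu_y$ is the conditional law of $\sigma$ given $Y=y$. Sums over $y$ run over the possible outputs. Put
\[
G_N^*:=\max_{q\in[q_*,1]}G_N(q),\qquad e_N:=\big|\cP(\xi)-N^{-1}\E\log Z_N\big|\longrightarrow0.
\]

For a probability vector $p=(p_+,p_-)$ and $0<r\le1/2$, Taylor's formula in $r$ gives
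\begin{equation}\label{eq:taylor}
\Big(\sum_\pm p_\pm^{1/(1-r)}\Big)^{1-r}\le1-r\Ent(p)+Cr^2,\qquad\sum_\pm p_\pm^{1-r}\le1+r\Ent(p)+Cr^2.
\end{equation}
The constant does not depend on $p$, because $\sqrt x\log^2x$ is bounded on $(0,1]$ and both sums lie in $[\frac12,2]$. Let $P_{i,x}$ denote the joint law of a sign with mean $\tanh x$ and its output under $W_i$.

\begin{proposition}\label{prop:lower}
We have $\E\big(G_N^*-N^{-1}\Ent(\sigma\mid Y)\big)_+\to0$.
\end{proposition}

\begin{proof}
Fix $0<r\le1/2$, put $s=1-r$, and consider the admissible function
\[
\cZ(V):=\sum_yF_y(V),\qquad F_y(V):=\Big(\sum_\sigma\big(W(y\mid\sigma)e^{V(\sigma)}\big)^{1/s}\Big)^s.
\]
Two applications of Jensen's inequality give
\begin{equation}\label{eq:jensen}
\log\frac{\cZ(V_N)}{Z_N}=\log\mathbf E\Big[\Big(\sum_\sigma\nu_Y(\sigma)^{1/s}\Big)^s\Big]\ge-r\Ent(\sigma\mid Y).
\end{equation}
If $\rho$ is the probability vector proportional to $(W(y\mid\cdot)e^V)^{1/s}$, then
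\[
\frac{\partial_\sigma\partial_\tau F_y}{F_y}=\frac1s\rho(\sigma)\mathbf 1_{\{\sigma=\tau\}}-\Big(\frac1s-1\Big)\rho(\sigma)\rho(\tau).
\]
Since $\Delta\ge0$ and $s<1$, condition \eqref{eq:hyp1} holds with $K=\Delta(1,u)/s$. For a linear Hamiltonian the sums factorize, and \eqref{eq:hyp2} holds with equality for
\[
\psi_i(x)=\sum_yP_{i,x}(y)\Big(\sum_\pm P_{i,x}(\pm1\mid y)^{1/s}\Big)^s.
\]
By \eqref{eq:taylor}, $\log\E\psi_i(X_u)\le-r\Ent(\sigma_\circ\mid X_u,Y_i^\circ)+Cr^2$. Proposition \ref{prop:core}, applied at a maximizer $u$ of $G_N$, now shows that
\[
N^{-1}\E\log\cZ(V_N)\le\cP(\xi)-rG_N^*+Cr^2.
\]
Combining this with \eqref{eq:jensen} and \eqref{eq:conc}, we obtain
\[
\E\big(G_N^*-N^{-1}\Ent(\sigma\mid Y)\big)_+\le Cr+\frac{e_N+CN^{-1/2}}r.
\]
Let $N\to\infty$ and then $r\downarrow0$.
\end{proof}

\section{The upper bound}\label{sec:upper}

We first show that, for every $q<q_*$, the posterior typically gives mass $e^{-o(N)}$ to the configurations whose overlap with $\sigma$ is at least $q$.

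\begin{lemma}\label{lem:isolated}
Fix $q<q_*$ and $c>0$, and let
\[
A:=\big\{(\sigma,y):\ \nu_y\{\tau:R(\sigma,\tau)\ge q\}\le e^{-cN}\big\}.
\]
Then $\E\,\mathbf P(A)\to0$, uniformly in the channels.
\end{lemma}

\begin{proof}
Suppose not. Then there are $a>0$, a subsequence and channels for which the event $\Omega_N=\{\mathbf P(A)\ge a\}$ has probability at least $a$. We work on this event.

Let $\mu'$ be the law of $\sigma$ under $\mathbf P(\cdot\mid A)$, so that $\mu'\le\mu_N/a$. With $A_y=\{\sigma:(\sigma,y)\in A\}$ and $\nu'_y=\nu_y(\cdot\mid A_y)$, we have $\mu'=\sum_y\mathbf P(y\mid A)\nu'_y$. Terms with $\nu_y(A_y)=0$ are omitted. The definition of $A$ implies $(\nu'_y)^{\otimes2}(R\ge q)\le e^{-cN}/\nu_y(A_y)$. Since $\mathbf P(y\mid A)=\mathbf P(y)\nu_y(A_y)/\mathbf P(A)$, it follows that
\[
\sum_y\mathbf P(y\mid A)\,(\nu'_y)^{\otimes2}(R\ge q)\le e^{-cN}/a.
\]

We transfer this estimate to $\mu'$. For each integer $n\ge0$, the quantity
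\[
\int R^n\,d\rho^{\otimes2}=N^{-n}\Big|\int\sigma^{\otimes n}\,d\rho\Big|^2
\]
is a nonnegative convex function of the probability measure $\rho$. Expanding the exponential with $\lambda=c/2$, we find
\begin{align*}
\int\cosh(\lambda NR)\,d(\mu')^{\otimes2}&\le\int e^{\lambda NR}\,d(\mu')^{\otimes2}\\
&\le\sum_y\mathbf P(y\mid A)\int e^{\lambda NR}\,d(\nu'_y)^{\otimes2}\le e^{\lambda Nq}+\frac{e^{-cN/2}}a.
\end{align*}
If $q<0$, this is impossible for large $N$, as the left side is at least one. So let $q\ge0$ and fix $q'\in(q,q_*)$. By Markov's inequality there is $c'>0$ such that, for large $N$,
\begin{equation}\label{eq:spread}
(\mu')^{\otimes2}(|R|\ge q')\le e^{-c'N}.
\end{equation}

Because $\zeta$ charges every neighborhood of $q_*>q'$, we can choose an even $p\ge2$ with
\begin{equation}\label{eq:p}
\int t^p\,d\zeta>(q')^p.
\end{equation}
Let $U'$ be an independent centered Gaussian process with covariance $NR^p$, and let $\E'$ denote expectation over $U'$. Write $\langle\cdot\rangle_b$ for the average over two independent samples from the measure proportional to $e^{\sqrt bU'}\mu'$. Gaussian integration by parts gives
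\[
\frac d{db}\E'\log\int e^{\sqrt bU'}d\mu'=\frac N2\big(1-\E'\langle R^p\rangle_b\big).
\]
A union bound shows that $\max_\sigma|U'(\sigma)|\le2N$ with probability at least $1-2e^{-N}$. In that case the law of the two samples has density at most $e^{8\sqrt bN}$ with respect to $(\mu')^{\otimes2}$. By \eqref{eq:spread}, we get $\E'\langle R^p\rangle_b\le(q')^p+o(1)$, uniformly for $b\le b_0:=(c'/16)^2$. Consequently, on $\Omega_N$ and for $0<b\le b_0$,
\[
\frac1N\E'\log\int e^{\sqrt bU'}d\mu_N\ge\frac{\log a}N+\frac b2\big(1-(q')^p\big)-o(1).
\]
By (F1) and \eqref{eq:conc}, the left side converges in probability to $\cP(\xi+bt^p)-\cP(\xi)$. As the probability of $\Omega_N$ does not tend to zero,
\[
\cP(\xi+bt^p)-\cP(\xi)\ge\frac b2\big(1-(q')^p\big),\qquad0<b\le b_0.
\]
This contradicts \eqref{eq:response} and \eqref{eq:p}.
\end{proof}

\begin{proposition}\label{prop:upper}
We have $N^{-1}\E\Ent(\sigma\mid Y)\le G_N^*+o(1)$.
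\end{proposition}

\begin{proof}
Fix $\varepsilon\in(0,1)$ and $0<r\le1/2$. Set
\[
L:=\nu_Y\{\tau:R(\sigma,\tau)\ge q_*-\varepsilon\}\ge\nu_Y(\sigma),
\]
and decompose
\begin{equation}\label{eq:split}
\Ent(\sigma\mid Y)=\mathbf E\log\frac1L+\mathbf E\log\frac L{\nu_Y(\sigma)}.
\end{equation}
Since $\mathbf P(\nu_Y(\sigma)\le2^{-N}e^{-x})\le e^{-x}$ for $x\ge0$, we have $\mathbf E\log^2L\le CN^2$. By Cauchy--Schwarz, the first term in \eqref{eq:split} is at most $cN+CN\,\mathbf P(L\le e^{-cN})^{1/2}$ for every $c>0$. Lemma \ref{lem:isolated} shows that its expectation is $o(N)$.

For the second term, define for each possible value $q$ of the overlap
\begin{gather*}
\cZ_q(V):=\sum_{\sigma,y}F_{\sigma,y}(V),\\
F_{\sigma,y}(V):=\big(W(y\mid\sigma)e^{V(\sigma)}\big)^{1-r}\Big(\sum_{\tau:\,R(\sigma,\tau)=q}W(y\mid\tau)e^{V(\tau)}\Big)^r.
\end{gather*}
Whether a term vanishes does not depend on $V$. We discard the vanishing terms, and the values of $q$ for which no term is left. The remaining functions $\cZ_q$ are admissible, and
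\[
\frac{\cZ_q(V_N)}{Z_N}=\mathbf E\Big[\Big(\frac{\nu_Y\{\tau:R(\sigma,\tau)=q\}}{\nu_Y(\sigma)}\Big)^r\Big].
\]
Jensen's inequality and subadditivity of $x\mapsto x^r$ give
\begin{equation}\label{eq:sumq}
r\,\mathbf E\log\frac L{\nu_Y(\sigma)}\le\log\sum_{q\ge q_*-\varepsilon}\cZ_q(V_N)-\log Z_N.
\end{equation}

Fix $q\ge q_*-\varepsilon$ and take $u=\max(q,q_*)$, so that $\Delta(q,u)\le C\varepsilon^2$. Given $(\sigma,y)$, let $\rho$ be the probability vector proportional to $W(y\mid\tau)e^{V(\tau)}\mathbf 1_{\{R(\sigma,\tau)=q\}}$, and let $\pi=(1-r)\delta_\sigma+r\rho$. The Hessian of $F_{\sigma,y}$, divided by $F_{\sigma,y}$, is
\[
\pi\pi^{\top}+r\big(\operatorname{diag}\rho-\rho\rho^{\top}\big).
\]
Its pairing with the matrix $\Delta(R(\cdot,\cdot),u)$ equals
\[
\big((1-r)^2+r\big)\Delta(1,u)+2r(1-r)\Delta(q,u)-r(1-r)\int\Delta(R,u)\,d\rho^{\otimes2}.
\]
Thus \eqref{eq:hyp1} holds with $K=(1-r+r^2)\Delta(1,u)+Cr\varepsilon^2$. Dropping the constraint on $\tau$ increases $\cZ_q$, so \eqref{eq:hyp2} holds with
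\[
\psi_i(x)=\sum_yP_{i,x}(y)\sum_\pm P_{i,x}(\pm1\mid y)^{1-r}.
\]
Proposition \ref{prop:core} and \eqref{eq:taylor} yield
\[
N^{-1}\E\log\cZ_q(V_N)\le\cP(\xi)+rG_N^*+Cr\varepsilon^2+Cr^2.
\]

There are at most $N+1$ values of $q$. By \eqref{eq:conc}, the expectation of the first logarithm on the right of \eqref{eq:sumq} exceeds $\max_q\E\log\cZ_q(V_N)$ by at most $C\sqrt{N\log(N+1)}$. Altogether,
\[
N^{-1}\E\Ent(\sigma\mid Y)\le G_N^*+C\varepsilon^2+Cr+\frac{e_N+C\sqrt{\log(N+1)/N}}r+o(1).
\]
Let $N\to\infty$, and then let $r$ and $\varepsilon$ tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:channel}]
For finitely many outputs, apply $|x|=x+2(-x)_+$ to $x=N^{-1}\Ent(\sigma\mid Y)-G_N^*$ and use Propositions \ref{prop:lower} and \ref{prop:upper}.

For general channels, fix $N$ and quantize the outputs along a refining sequence of finite partitions that generates the Borel sets. By martingale convergence, the quantized versions of $\Ent(\sigma\mid Y)$ and $G_N(q)$ decrease to the original ones. The functions $G_N$ are continuous on $[q_*,1]$, so their maxima converge by Dini's theorem. The uniform bound therefore passes to the limit.
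\end{proof}

\section{The entropy of a block}\label{sec:blocks}

For $t\ge q_*$, the generator of $X$ is $\xi''(t)\mathcal A$ with $\mathcal A=\frac12\partial_x^2+\tanh(x)\partial_x$. Since $\mathcal A(\log2\cosh x-x\tanh x)=-\frac12\sech^2x$, It\^o's formula gives
\begin{equation}\label{eq:eta}
\eta'(t)=-\tfrac12\xi''(t)(1-\Gamma(t)),\qquad t\ge q_*.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:block}]
Let $Y_i=\sigma_i$ for $i\le k$ and $Y_i=0$ otherwise. Then $G_N$ converges uniformly to
\[
G^\alpha(q):=(1-\alpha)\eta(q)-\frac12\int_q^1(1-t)\xi''(t)\,dt.
\]
By \eqref{eq:eta}, its derivative is $\frac12\xi''(q)(\alpha+(1-\alpha)\Gamma(q)-q)$. Hence Theorem \ref{thm:channel} shows that
\[
N^{-1}\Ent(\sigma\mid\sigma_{[k]})\longrightarrow G^\alpha(q_*)+T(\alpha)\qquad\text{in }L^1.
\]
For $k=0$ we get $N^{-1}\Ent(\sigma)\to G^0(q_*)$, because $T(0)=0$. Subtracting,
\begin{equation}\label{eq:shannon}
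N^{-1}\Ent(\sigma_{[k]})\longrightarrow\alpha\eta(q_*)-T(\alpha)\qquad\text{in }L^1.
\end{equation}
The relative entropy in the theorem equals $k\log2-\Ent(\sigma_{[k]})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mixture}]
The law of the disorder is invariant under permutations of the sites. So $s_j:=\E\Ent(\sigma_{[j]})$ is the expected entropy of any $j$ spins.

For the upper bound, let $\delta<\alpha$ and $\ell=\lfloor\delta N\rfloor$. Let $\pi$ be the mixture, over the $2^\ell$ values of $\sigma_{[\ell]}$, of the products of the conditional one-spin marginals. Then
\[
\KL\big(\bar\mu_N^{(k)}\mid\pi\big)=\sum_{i=\ell+1}^k\Ent(\sigma_i\mid\sigma_{[\ell]})-\Ent(\sigma_{[k]})+\Ent(\sigma_{[\ell]}).
\]
Conditioning reduces entropy, so the chain rule gives $\E\Ent(\sigma_i\mid\sigma_{[\ell]})\le s_\ell/\ell$. Therefore $\E D_{N,k}(\delta)\le\frac k\ell s_\ell-s_k$, and \eqref{eq:shannon} implies
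\[
\limsup_{N\to\infty}N^{-1}\E D_{N,k}(\delta)\le T(\alpha)-\alpha\,T(\delta)/\delta.
\]

For the lower bound, let $\pi$ be any mixture of at most $e^{\delta N}$ product measures $\pi_j$. Let $J=J(\sigma_{[k]})$ be an index that maximizes $\pi_j(\sigma_{[k]})$. Since $\pi(\sigma_{[k]})\le\pi_J(\sigma_{[k]})$, and cross entropy dominates entropy,
\[
\KL\big(\bar\mu_N^{(k)}\mid\pi\big)\ge\sum_{i=1}^k\Ent(\sigma_i\mid J)-\Ent(\sigma_{[k]}).
\]
Fix $n\ge1$ and take disjoint sets $I_1,\dots,I_n\subset\{1,\dots,k\}$ of size $\lfloor k/n\rfloor$. Subadditivity of entropy and $\Ent(J)\le\delta N$ give
\[
\sum_{i=1}^k\Ent(\sigma_i\mid J)\ge\sum_{j=1}^n\Ent(\sigma_{I_j}\mid J)\ge\sum_{j=1}^n\Ent(\sigma_{I_j})-n\delta N.
\]
The right side does not depend on $\pi$. By \eqref{eq:shannon},
\[
\liminf_{N\to\infty}N^{-1}\E D_{N,k}(\delta)\ge T(\alpha)-nT(\alpha/n)-n\delta.
\]
Letting $\delta\downarrow0$ and then $n\to\infty$ matches the upper bound.
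\end{proof}

\section{The Sherrington--Kirkpatrick model at zero field}\label{sec:SK}

Throughout this section, $\xi(t)=\beta^2t^2/2$ and $h=0$. We extend $\Phi$ to $t>1$ by \eqref{eq:top}. The next lemma shows that the stationarity equation for \eqref{eq:T} has only one solution. Log-concavity arguments of this kind also occur in the study of the Parisi measure itself; compare \cite{Lop}.

\begin{lemma}\label{lem:concave}
For all $t\ge q_*$, with right derivatives at $q_*$,
\[
\Gamma'(t)=\beta^2\E[\sech^4X_t]>0,\qquad\Gamma''(t)=\beta^4\E[4\sech^4X_t-6\sech^6X_t]<0.
\]
\end{lemma}

\begin{proof}
The formulas follow from $\mathcal A\tanh^2=\sech^4$ and $\mathcal A\sech^4=4\sech^4-6\sech^6$. If $t=0$, then $X_t=0$ and the signs are clear.

Let $t>0$, and put $b_s=\beta B_s$ and $m(s)=\zeta([0,s])$. By \eqref{eq:PDE} and It\^o's formula,
\[
d\Phi(s,b_s)=\partial_x\Phi\,db_s-\tfrac12\beta^2m(s)(\partial_x\Phi)^2\,ds.
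\]
By Girsanov's theorem, the law of $X$ on $[0,t]$ therefore has the density
\[
\exp\Big(\int_0^tm(s)\,d\Phi(s,b_s)\Big)=\exp\Big(\Phi(t,b_t)-\int\Phi(s,b_s)\,\zeta(ds)\Big)
\]
with respect to the law of $b$. Here we used $\zeta([0,t])=1$. So $X_t$ has density $\cosh(x)w(x)$, where, with the bridge $\bar b_s=b_s-(s/t)b_t$,
\[
w(x)\propto e^{-x^2/(2\beta^2t)}\,\E\exp\Big(-\int\Phi\big(s,\bar b_s+sx/t\big)\,\zeta(ds)\Big).
\]
Each $\Phi(s,\cdot)$ is even and convex. Hence $w$ is even, and it is log-concave by Pr\'ekopa's theorem, applied to finite sums approximating the integral over $\zeta$. In particular, $w$ is a nonincreasing function of $|x|$, as is $\sech^2$. Chebyshev's association inequality for the probability density proportional to $\sech^3$ gives
\[
\frac{\E[\sech^6X_t]}{\E[\sech^4X_t]}=\frac{\int\sech^5(x)w(x)\,dx}{\int\sech^3(x)w(x)\,dx}\ge\frac{\int\sech^5(x)\,dx}{\int\sech^3(x)\,dx}=\frac34.
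\]
Thus $\Gamma''(t)\le-\frac12\beta^4\E[\sech^4X_t]<0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:SK}]
By Lemma \ref{lem:concave}, $\Gamma'(q_*)=1-\Lambda$ and $\Gamma''(q_*)=-2\kappa<0$. Since $\Gamma(q_*)=q_*<1$, inequality \eqref{eq:opt} forces $\Lambda\ge0$. Strict concavity then gives $\Gamma(t)<t$ for $t>q_*$.

For $0<\alpha<1$, the function $g_\alpha(t)=\alpha+(1-\alpha)\Gamma(t)-t$ is strictly concave on $[q_*,1]$. It is positive at $q_*$ and negative at $1$. So it has a unique zero $q_\alpha$, and
\[
T(\alpha)=\frac{\beta^2}2\int_{q_*}^{q_\alpha}g_\alpha(t)\,dt.
\]
For $\alpha=1$ the same holds with $q_1=1$. Since $\Gamma(t)<t$ for $t>q_*$, we have $u_\alpha:=q_\alpha-q_*\to0$ as $\alpha\downarrow0$. Uniformly in $0\le u\le u_\alpha$,
\[
g_\alpha(q_*+u)=\alpha(1-q_*)(1+o(1))-\Lambda u-\kappa u^2(1+o(1)).
\]
If $\Lambda>0$, then $u_\alpha\sim\alpha(1-q_*)/\Lambda$, and the integral is asymptotic to $\frac12\alpha(1-q_*)u_\alpha$. If $\Lambda=0$, then $u_\alpha\sim\sqrt{\alpha(1-q_*)/\kappa}$, and the integral is asymptotic to $\frac23\alpha(1-q_*)u_\alpha$. This proves \eqref{eq:rates}, and with it $T'(0)=0$.

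For $\beta<1$ the limiting free energy is $\log2+\beta^2/4=\cP(\xi,\delta_0)$ by \cite{ALR}, and continuity extends this to $\beta=1$. Uniqueness gives $\zeta=\delta_0$. Then $X_{q_*}=0$, $\Lambda=1-\beta^2$ and $\kappa=\beta^4$, which proves (a) and (b).

In case (c), (F3) gives $\Gamma(q)=q$ along a sequence increasing to $q_*$. As $\Gamma$ is continuously differentiable, $\Gamma'(q_*)=1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
Given $X_q$ and $Y_i^\circ$, the sign $\sigma_\circ$ has mean $\tanh(X_q+Y_i^\circ)$. The diffusion with generator $\mathcal A$ started at $x$ is a Brownian motion with a random drift $\pm1$ of mean $\tanh x$. Hence $X_q+Y_i^\circ$ has the law of $X_{q+s/\beta^2}$. By Theorem \ref{thm:channel},
\[
N^{-1}\E\Ent(\sigma\mid Y)\longrightarrow\max_{q\in[q_*,1]}\Big\{\eta(q+s/\beta^2)-\frac{\beta^2}4(1-q)^2\Big\}.
\]
By \eqref{eq:eta}, the derivative in $q$ of the expression in braces is $\frac12\beta^2(\Gamma(q+s/\beta^2)-q)$. By Lemma \ref{lem:concave}, this is strictly concave, positive at $q_*$ and negative at $1$. The maximizer $q$ is its unique zero. The limit is therefore differentiable in $s$, with derivative $-\frac12(1-q)$.

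On the other hand, by \cite{GSV}, the function $s\mapsto N^{-1}\E\Ent(\sigma\mid Y)$ is convex, with derivative $-\frac12\big(1-N^{-1}\E|\E[\sigma\mid U_N,Y]|^2\big)$. Derivatives of convex functions converge wherever the limit is differentiable.
\end{proof}

\end{document}
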